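# Five Moments, Six Scores: Principal Stratification with Unrestricted Effect Moderation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regression estimators of principal effects restrict how covariates interact with treatment, and mixture estimators restrict the shape of the outcome distribution. We show that both restrictions can be dropped at once. The setting is one-way noncompliance, with arbitrary regression functions in the two principal strata and residuals whose unknown moments, or unknown distributions, depend on the stratum but not on the covariates. If the principal score is continuously distributed, five moments identify the principal effects and four do not. If the residual distributions are stable, six distinct values of the score identify those distributions and five do not; the effects are then identified apart from an explicit coincidence at a single score value. We give an estimator that is root-$n$ consistent under regularity conditions, and show that no estimator beats the rate $n^{-1/10}$ uniformly near principal ignorability.

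## 1 Introduction

Suppose a trial offers students optional help, and only some of them use it. Principal stratification (Frangakis and Rubin, 2002) defines separate effects of the offer for students who would use the help and for those who would not. The control arm mixes the two groups without labels. Randomization reveals the mixing proportion at each covariate value, called the principal score, but it does not reveal the two group means.

The established remedies each add a restriction. Principal ignorability equates the two means given covariates (Ding and Lu, 2017), and recent work bounds the effects when it fails (Chen et al., 2026). Parametric mixtures specify the outcome distribution (Imbens and Rubin, 1997). A third approach limits how covariates enter the outcome regression (Jo, 2002; Ding et al., 2011; Jiang and Ding, 2021; see also Kurbucz, 2026).

The GEEPERS estimator of Sales et al. (2022) takes the third approach. It uses one conditional moment of the outcome, and asks the principal score to take at least three values. Their simulations show that effect moderators can defeat it, and that uniform errors can defeat a normal mixture. In one setting with both features, nominal 95% intervals covered 36% of the time for GEEPERS and 11% for the mixture. Their appendix allows interactions, but only of a known functional form.

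This raises a question about those two counts. If neither the regressions nor the error distributions are specified, *how many moments of the outcome, and how many values of the principal score, are needed?*

The closest results concern mixtures of regressions. Kitamura and Laage (2018) identify mixtures with covariate-independent errors, using non-parallel regression functions and conditions on transforms of the error distributions. Ma et al. (2018) require linear regressions with distinct slopes, and Aragam and Yang (2023) require a point of separation. These authors treat the weights as unknown, so our results do not contain theirs. Non-parallelism, however, excludes both principal ignorability and the model behind GEEPERS, and separation is unusual in principal stratification (Ho et al., 2022). Unmixing by higher moments goes back to Pearson (1894). Chen et al. (2008) use it for a misclassified binary regressor, Dong and Lewbel (2011) for a binary factor with symmetric noise, and Ho et al. (2022) to explain sign errors and slow convergence in normal principal stratification models.

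We make three contributions. First, we show that the required number of moments is exactly five. Second, we show that the required number of score values is exactly six. Neither result needs non-parallelism, separation, symmetry, smoothness, or exponential moments. Third, we construct an estimator with sandwich standard errors, and show by lower bounds that its root-$n$ rate cannot hold everywhere.

Section 2 sets out the assumptions, Section 3 treats identification, and Section 4 treats estimation. Section 5 discusses limitations. Proofs are in the appendix.

## 2 Background

We observe $n$ independent copies of $(x,Z,S,Y)$: covariates, a binary assignment, a binary indicator of use, and an outcome. Subscripts $T$ and $C$ mark potential values under treatment and control. Outcomes have finite means. The principal effects are $\tau^s=\mathbb E[Y_T-Y_C\mid S_T=s]$, and the principal score is $e(x)=\Pr(S_T=1\mid x)$. The following assumptions hold throughout.

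**Assumption 1 (Strong Monotonicity).** $S_C=0$.

**Assumption 2 (Randomization).** $Z$ is independent of $(x,S_T,Y_T,Y_C)$, with known $\pi=\Pr(Z=1)\in(0,1)$.

**Assumption 3 (Overlap).** $0<e(x)<1$ almost surely.

A *model* is a joint distribution of $(x,Z,S_T,Y_T,Y_C)$. Two models are *equivalent* if they give the same distribution of observed data. The treatment arm identifies $e(x)$ and $\mathbb E[Y_T\mid S_T]$, so nothing further will be assumed about $Y_T$.

### 2.1 The Gap Between Strata

Let $m_s(x)=\mathbb E[Y_C\mid x,S_T=s]$, and call $\delta=m_1-m_0$ the *gap*. Write $m(x)=\mathbb E[Y_C\mid x]$ and $q=e(1-e)$. Then $m_0=m-e\delta$ and $m_1=m+(1-e)\delta$, so

$$\kappa:=\mathbb E[S_TY_C]=\mathbb E[em]+\mathbb E[q\delta]. \tag{1}$$

The principal effects are

$$\tau^1=\frac{\mathbb E[SY\mid Z=1]-\kappa}{\mathbb E[S\mid Z=1]},\qquad \tau^0=\frac{\mathbb E[(1-S)Y\mid Z=1]-\mathbb E[Y\mid Z=0]+\kappa}{\mathbb E[1-S\mid Z=1]}. \tag{2}$$

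Only $\mathbb E[q\delta]$ remains to be identified. Principal score weighting sets it to zero, and GEEPERS takes $\delta$ to be constant.

### 2.2 Stable Residuals

We leave $m_0$ and $m_1$ arbitrary and restrict the residual $\epsilon=Y_C-m_{S_T}(x)$ in one of two ways.

**Assumption 4($k$) (Stable Moments).** For $j=2,\dots,k$, the moment $\mathbb E[\epsilon^j\mid x,S_T=s]$ is a finite constant $\theta_{sj}$.

**Assumption 4($\infty$) (Stable Distributions).** Given $x$ and $S_T=s$, the residual has a distribution $F_s$ that does not depend on $x$.

The constants and distributions are unknown and may differ between strata. Assumption 4($\infty$) is the shift restriction of Kitamura and Laage (2018), and requires no moments beyond the first. The usual linear normal mixture satisfies both assumptions.

## 3 Identification

### 3.1 Building Intuition: What Higher Moments Reveal

Under Assumption 4(5), the $j$th central moment of $Y_C$ given $x$ is $M_j(e(x),\delta(x);\theta)$, where

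$$M_j(e,d;\theta)=(1-e)\theta_{0j}+e\theta_{1j}+qH_j(e,d;\theta).$$

With $\Delta_j=\theta_{1j}-\theta_{0j}$, the binomial theorem gives

$$\begin{aligned}
H_2&=d^2,\\
H_3&=(1-2e)d^3+3\Delta_2d,\\
H_4&=(1-3q)d^4+6\{e\theta_{02}+(1-e)\theta_{12}\}d^2+4\Delta_3d,\\
H_5&=(1-2e)(1-2q)d^5+10\{(1-e)^2\theta_{12}-e^2\theta_{02}\}d^3\\
&\qquad+10\{e\theta_{03}+(1-e)\theta_{13}\}d^2+5\Delta_4d.
\end{aligned}$$

If the residual variances were known, $M_2$ would determine $|\delta(x)|$. They are not known, but each covariate value contributes four equations and only one new unknown, while $\theta\in\mathbb R^8$ is shared.

Counting equations is misleading, however. It suggests that three or four moments would be enough. Reflecting $Y_C$ about $m(x)$ reverses the gap and preserves all even central moments, and a suitable gap makes the third moment vanish at every $x$. The following lemma shows that the fifth moment removes this ambiguity and every other one.

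**Lemma 1.** *Fix any $\theta,\tilde\theta\in\mathbb R^8$. There are only finitely many $e\in(0,1)$ for which the equations*

$$M_j(e,d;\theta)=M_j(e,\tilde d;\tilde\theta),\qquad j=2,\dots,5,$$

*have a solution with $d\ne\tilde d$.*

### 3.2 Five Moments

**Proposition 1.** *Under Assumption 4(5), suppose the distribution of $e(x)$ has no atoms. Then the principal score and the first five conditional moments of the control outcome determine $\theta$, and determine $\delta(x)$ almost surely. Hence $\tau^0$ and $\tau^1$ are identified.*

Four stable moments are insufficient even when the whole observed distribution is used, and however much the score varies.

**Proposition 2.** *Fix any distribution of $(x,Z,S_T,Y_T)$ consistent with Assumptions 1–3, with $e(x)$ bounded away from 0 and 1. It extends to two equivalent models that satisfy Assumption 4(4) and disagree about both principal effects.*

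### 3.3 Six Values of the Principal Score

Discrete covariates, such as site indicators, give a score with finitely many values. Let $U_a$ be the uniform distribution on $[-a,a]$, let $*$ denote convolution, and define

$$\mathcal T=\{x:\ \delta(x)\ne0,\ \ F_0*U_{e(x)|\delta(x)|}=F_1*U_{\{1-e(x)\}|\delta(x)|}\}.$$

**Proposition 3.** *Under Assumption 4($\infty$), suppose $e(x)$ is not almost surely confined to five values. Then:*

1. *$F_0$, $F_1$, and $|\delta(x)|$ are identified.*
2. *The principal effects are identified if and only if $\Pr(x\in\mathcal T)=0$.*
3. *The principal score is constant on $\mathcal T$.*

The set $\mathcal T$ generalizes label switching, which occurs when $F_0=F_1$ and $e=1/2$. By part 3, it can matter only at one atom of the score.

**Five values are not enough.** Let $h$ be the logistic density with scale 4, so that $h(y-1)/h(y)$ lies between $3/4$ and $4/3$. Give $Y_C$ the density $2h(y)-h(y-1)$ in stratum 0, and the density $4h(y-\ell-1)-3h(y-\ell)$ in stratum 1. Their means are $-1$ and $4+\ell$. Consider five sites:

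| $e$ | $\ell$ | $\delta$ | Control-arm density |
|---|---|---|---|
| $1/5$ | $0$ | $5$ | $h(y)$ |
| $1/4$ | $-1$ | $4$ | $-\frac34h(y+1)+\frac52h(y)-\frac34h(y-1)$ |
| $3/10$ | $0$ | $5$ | $\frac12h(y)+\frac12h(y-1)$ |
| $1/3$ | $1$ | $6$ | $\frac43h(y)-\frac53h(y-1)+\frac43h(y-2)$ |
| $2/5$ | $0$ | $5$ | $h(y-1)$ |

Each control-arm density is symmetric about its mean. Replacing $Y_C$ by $2m(x)-Y_C$ therefore gives an equivalent model that satisfies Assumption 4($\infty$), with every gap reversed. The residual third moments are $-6$ and $84$. Thus reflection changes both residual distributions, and $\mathcal T$ is empty. Parts 1 and 2 of Proposition 3 both fail.

## 4 Estimation

### 4.1 A Three-Step Estimator

Let $\nu(x)$ collect $e(x)$ and $\nu_j(x)=\mathbb E[Y^j\mid x,Z=0]$ for $j=1,\dots,5$. Let $C_j(\nu)$ be the corresponding central moments, and put

$$\Gamma(\nu,\vartheta,d)=\{C_j(\nu)-M_j(e,d;\vartheta)\}_{j=2}^5.$$

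Fix a compact set $\Theta\subset\mathbb R^8$ and a bound $\bar d$. Split the sample in half.

**Step 1.** Estimate the six regressions $\nu$ by $\hat\nu$ on one half.

**Step 2.** On the other half, minimize $\sum_i|\Gamma(\hat\nu(x_i),\vartheta,d_i)|^2$ over $\vartheta\in\Theta$ and $|d_i|\le\bar d$, obtaining $\hat\theta$ and $\hat d_i$. The *plug-in* estimate of $\kappa$ is the average of $\hat e_i\hat m_i+\hat q_i\hat d_i$.

**Step 3.** Let $\sigma$ be the sign of $\sum_i\hat d_i$, and define functions of $(\nu,\vartheta)$ by

$$D=\sigma\left[\frac{C_2-(1-e)\vartheta_{02}-e\vartheta_{12}}{q}\right]_+^{1/2},\qquad G=\Gamma(\nu,\vartheta,D),\qquad K=e\nu_1+qD.$$

Subscripts $\nu$ and $\theta$ denote their Jacobians. Hats denote evaluation at $(\hat\nu(x_i),\hat\theta)$, and unhatted versions are evaluated at the truth. Define the residual vector

$$R=\left(\frac{Z(S-e)}{\pi},\ \frac{(1-Z)(Y-\nu_1)}{1-\pi},\ \dots,\ \frac{(1-Z)(Y^5-\nu_5)}{1-\pi}\right)'.$$

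Regress the stacked vectors $\hat G_i+\hat G_{\nu i}\hat R_i$ on $\hat G_{\theta i}$ by ordinary least squares, without an intercept, obtaining $\hat b$. The *corrected* estimate of $\kappa$ is the average of $\hat K_i+\hat K_{\nu i}\hat R_i-\hat K_{\theta i}\hat b$.

For either estimate, exchange the halves, average the two results, and substitute into (2) together with sample means. Step 3 is a cross-fitted one-step correction of the kind studied by Chernozhukov et al. (2018).

**Proposition 4.** *Assume the conditions of Proposition 1, with $\nu$ bounded, $\theta\in\Theta$, and $|\delta|\le\bar d$. Let $r_n=\sup_x|\hat\nu(x)-\nu(x)|$.*

*(a) If $r_n\to_p0$, the plug-in estimators of $\tau^0$ and $\tau^1$ are consistent.*

*(b) Suppose also that $r_n=o_p(n^{-1/4})$, that $\mathbb E[Y^{10}]<\infty$, and that $e$ is bounded away from 0 and 1. Suppose $\delta(x)$ has one sign, is bounded away from zero, and is not almost surely confined to a finite set. Then $W=\mathbb E[G_\theta'G_\theta]$ is nonsingular, and the corrected estimator of $\kappa$ is asymptotically linear with influence function*

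$$\varphi=K-\kappa+\{K_\nu-\mathbb E[K_\theta]W^{-1}G_\theta'G_\nu\}R.$$

*The corrected principal effect estimators are therefore root-$n$ consistent and jointly asymptotically normal.*

Stacking $\varphi$ with the estimating equations for the means in (2) gives a sandwich variance. Part (b) needs no nonlinearity in the score. For example, it covers a scalar covariate with $e$, $m_0$, and $m_1$ all linear and a positive, nonconstant gap. There the fully interacted GEEPERS regression is collinear.

### 4.2 When the Root-$n$ Rate Is Unavailable

Some restriction on the gap is unavoidable in part (b).

**Proposition 5.** *Fix a distribution as in Proposition 2 and $s\in\{0,1\}$. In each case below there is $a>0$ such that, for all large $n$, two models satisfying Assumptions 4(5) and 4($\infty$) have the following property: every estimator of $\tau^s$ errs by at least $a\rho_n$, with probability at least $1/4$, under one of them.*

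*(a) $\rho_n=n^{-1/10}$, and both models converge to one satisfying principal ignorability.*

*(b) $\rho_n=n^{-1/4}$, one model is fixed with any prescribed constant gap, and the other converges to it.*

So once interactions are allowed, their absence makes estimation harder, although the effects remain identified.

## 5 Discussion

With stable residuals, principal effects can be identified without specifying either the outcome regressions or the error distributions. Propositions 1 and 3 use only a two-component mixture with identified weights. They therefore also apply to the mixed cells that arise under monotonicity in two-sided noncompliance and truncation by death.

Stability is a substantive assumption. It neither implies nor follows from the mean restrictions of GEEPERS. It excludes covariate-dependent variance within strata, so it is poorly suited to binary outcomes. An omitted predictor of both use and outcome, such as the one simulated by Sales et al. (2022), will generally violate it to some degree. The surplus equations in $\Gamma$ give it testable implications.

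We have not studied finite-sample performance. Fifth moments are noisy, and Step 2 is a nonconvex problem. The rates in Proposition 5 are lower bounds only; we have not shown that they are attained.

## A Appendix: Proofs and Calculations

### A.1 Proofs for Lemma 1 and Proposition 1

Put $\alpha_j=\tilde\theta_{0j}-\theta_{0j}$ and $\beta_j=\tilde\theta_{1j}-\theta_{1j}$. The equations of the lemma are

$$H_j(e,d;\theta)-H_j(e,\tilde d;\tilde\theta)=\frac{\alpha_j}{e}+\frac{\beta_j}{1-e},\qquad j=2,\dots,5. \tag{3}$$

Suppose they have solutions with $d\neq\tilde d$ for infinitely many $e$. Add the equation $y(d-\tilde d)=1$, and regard the system as polynomial in $(d,\tilde d,y)$ over the field $\mathbb C(e)$. Its ideal does not contain 1. Otherwise, clearing denominators would give a nonzero polynomial in $e$ with infinitely many roots.

By the Nullstellensatz, (3) has a solution $d\ne\tilde d$ in the algebraic closure of $\mathbb C(e)$. By the Newton–Puiseux theorem, this solution can be expanded in fractional powers of $e-e_0$ at any $e_0$. We compare poles.

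Expand at $e=0$, and let $r$ be the larger pole order of $d$ and $\tilde d$. If neither has a pole, every $\alpha_j$ is zero. Otherwise write $d=ce^{-r}+\cdots$ and $\tilde d=\tilde ce^{-r}+\cdots$, with $(c,\tilde c)\ne(0,0)$. The left side of (3) is $(c^j-\tilde c^j)e^{-jr}$ plus less singular terms, and the right side has at most a simple pole. Hence

$$c^j=\tilde c^j\quad\text{whenever } jr>1. \tag{4}$$

*The variances agree.* Suppose $\alpha_2\ne0$. Then $d^2-\tilde d^2$ has a simple pole, so $r\ge1/2$. Applying (4) with $j=3,4$ gives $c=\tilde c\neq0$. Consequently

$$d^3-\tilde d^3=(d^2-\tilde d^2)\,\frac{d^2+d\tilde d+\tilde d^2}{d+\tilde d}$$

has a pole of order $1+r$. Every other term in the equation for $j=3$ has pole order at most $\max(1,r)$, a contradiction. So $\alpha_2=0$. Exchanging the strata, which sends $(e,d)$ to $(1-e,-d)$, gives $\beta_2=0$. Therefore $\tilde d=-d\ne0$.

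*The third moments agree.* If $\alpha_3\ne0$, then $r\ge1/3$. Now (4) with $j=5$ gives $c^5=(-c)^5$, so $c=\tilde c=0$, a contradiction. Thus $\alpha_3=0$, and by symmetry $\beta_3=0$.

*The remaining solution fails at $e=1/2$.* The equation for $j=3$ now reads $(1-2e)d^2=-3\Delta_2$. Hence $\Delta_2\ne0$, and $d$ has a pole of order $1/2$ at $e=1/2$. The left side of the equation for $j=5$ is

$$2d^3\left[-3\Delta_2(1-2q)+10\{(1-e)^2\theta_{12}-e^2\theta_{02}\}\right]+5(\Delta_4+\tilde\Delta_4)d.$$

The bracket equals $\Delta_2$ at $e=1/2$, so this expression has a pole of order $3/2$. The right side has no pole there. This proves Lemma 1.

For Proposition 1, suppose $(\tilde\theta,\tilde\delta)$ gives the same conditional moments as $(\theta,\delta)$. Since $e(x)$ has no atoms, the lemma gives $\tilde\delta=\delta$ almost surely. Each $H_j$ involves only residual moments of order below $j$. Induction on $j$ therefore gives $(1-e)\alpha_j+e\beta_j=0$ almost surely, and so $\alpha_j=\beta_j=0$. Equations (1) and (2) finish the proof. ∎

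### A.2 Proof for Proposition 3

Take two equivalent models satisfying Assumption 4($\infty$), marking the second with tildes. Let $f,g$ be the characteristic functions of $F_0,F_1$, and write $z^a$ for the function $t\mapsto\exp(\mathrm iat)$. Set

$$o=\frac e{1-e},\qquad u=m_0-\tilde m_0,\qquad w=\tilde m_1-m_1,\qquad c=m_1-\tilde m_0.$$

Equating the control-arm characteristic functions and means gives, for almost every $x$,

$$z^uf-\tilde f=o\,z^c(z^w\tilde g-g),\qquad u=ow. \tag{5}$$

These equations are symmetric under exchanging $(u,f,\tilde f,o,c)$ with $(w,\tilde g,g,1/o,-c)$.

Suppose $(f,g)\ne(\tilde f,\tilde g)$. Choose six points satisfying (5), with distinct odds $o_1,\dots,o_6$. Steps 1–4 derive a contradiction by comparing extreme exponents, a device related to the tail comparisons of Teicher (1963).

**Step 1: no three points share a value of $u$, or a value of $w$.** By symmetry it is enough to treat $u$. If two points have $u=0$, both have $w=0$. Then $|f-\tilde f|=o_i|\tilde g-g|$ for two different $o_i$, which forces $(f,g)=(\tilde f,\tilde g)$.

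If three points share $u\ne0$, their values $w_i=u/o_i$ are distinct. The matrix with rows $(1/o_i,z^{c_i+w_i},z^{c_i})$ annihilates $(z^uf-\tilde f,-\tilde g,g)'$, which is nonzero near $t=0$. Its determinant is analytic in $t$, so it vanishes identically:

$$\sum_{(i,j,k)\text{ cyclic}}o_i^{-1}z^{c_j+c_k}(z^{w_j}-z^{w_k})=0.$$

The functions $z^a$ are linearly independent, and the three weights have different absolute values. An exponent can therefore cancel only by occurring in all three binomials. This forces $|w_1-w_2|=|w_2-w_3|=|w_3-w_1|$, which is impossible for distinct real numbers.

**Step 2: reduction to finite sums.** Finite real linear combinations of the $z^a$ form an integral domain. The $6\times4$ matrix with rows $(z^{u_i},1,-o_iz^{c_i+w_i},-o_iz^{c_i})$ annihilates $(f,-\tilde f,\tilde g,-g)'$. As above, its maximal minors vanish identically. It therefore has a nonzero null vector $(A,A',B,B')$ over that domain. With $P(u)=z^uA+A'$ and $Q(w)=z^wB+B'$,

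$$P(u_i)=o_iz^{c_i}Q(w_i),\qquad i=1,\dots,6. \tag{6}$$

If $A=A'=0$, all the $w_i$ would coincide, contrary to Step 1. So $(A,A')\ne0$, and likewise $(B,B')\ne0$.

For $\omega\in\{+,-\}$, let $a^\omega(u)$ be the coefficient of the highest ($+$) or lowest ($-$) power in $P(u)$. Define $b^\omega(w)$ from $Q(w)$ in the same way. Whenever the two sides of (6) are nonzero,

$$a^\omega(u_i)=o_i\,b^\omega(w_i). \tag{7}$$

**Step 3: extreme terms do not cancel.** Call $P$ *regular at $\omega$* if $A$ and $A'$ are nonzero and their extreme coefficients at that end have nonzero sum. In that case let $u^\omega$ be the value of $u$ at which their extreme powers in $P(u)$ align. The function $a^\omega$ is a nonzero constant on each side of $u^\omega$, and at $u^\omega$ it is the sum of those two constants.

If $P$ is not regular at $\omega$, then $P(u)\ne0$ and $|a^\omega(u)|$ is constant for all but at most one $u$. By Step 1, that value accounts for at most two points. The same statements hold for $Q$, with threshold $w^\omega$.

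The $o_i$ are distinct and positive. So if exactly one of $P,Q$ is irregular at $\omega$, (7) allows at most $2+3$ points. If both are irregular, it allows at most $2+2+1$. Hence both are regular at both ends. In particular,

$$\text{for each }\omega,\text{ the signs of }u_i-u^\omega\text{ and }w_i-w^\omega\text{ determine }o_i, \tag{8}$$

where a sign may be negative, zero, or positive.

**Step 4: counting.** Let $I$ be the closed interval with endpoints $u^\pm$, and $J$ the one with endpoints $w^\pm$. The highest minus the lowest exponent of $P(u)$ is a constant plus $(u-u^+)_++(u^--u)_+$. This equals a constant plus $\operatorname{dist}(u,I)$. By (6), there is $\gamma$ with

$$\operatorname{dist}(u_i,I)=\gamma+\operatorname{dist}(w_i,J)\quad\text{for all }i. \tag{9}$$

If $\gamma=0$ and both intervals are single points, (9) permits only five sign patterns, contradicting (8). Otherwise, by symmetry, we may assume either that $\gamma>0$, or that $\gamma=0$ and $I$ has positive length.

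Choose $\omega$ so that $I=[u^\omega,u^{-\omega}]$. The sets $\mathcal R=\{i:u_i>u^\omega\}$ and $\mathcal L=\{i:u_i<u^{-\omega}\}$ cover all six points. By (8), each has at most three members. They are therefore disjoint, with three members each.

The members $r_-,r_0,r_+$ of $\mathcal R$ have $w$ below, at, and above $w^\omega$, respectively. By (7) and Step 3, $1/o_{r_0}=1/o_{r_-}+1/o_{r_+}$, so

$$o_{r_0}<\min(o_{r_-},o_{r_+}). \tag{10}$$

The same holds for the members $l_-,l_0,l_+$ of $\mathcal L$, relative to $w^{-\omega}$. Disjointness and (9) give

$$u_i=u^{-\omega}+\gamma+\operatorname{dist}(w_i,J)\ \text{ on }\mathcal R,\qquad u_i=u^{\omega}-\gamma-\operatorname{dist}(w_i,J)\ \text{ on }\mathcal L.$$

In particular, $u_{r_-}\ge u_{r_0}$ and $u_{l_+}\le u_{l_0}$.

Now use $u_i=o_iw_i$. If $w^\omega\le0$, then $w_{r_-}<w_{r_0}\le0$, and (10) gives $u_{r_-}<u_{r_0}$. If $w^{-\omega}\ge0$, we similarly get $u_{l_+}>u_{l_0}$. Both are impossible, so $w^{-\omega}<0<w^\omega$. Thus $r_0$ and $r_+$ both have $w>w^{-\omega}$. There are two cases.

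- If $\gamma>0$, both also have $u>u^{-\omega}$, contradicting (8).
- If $\gamma=0$, then since $J$ has positive length, the argument for (10) applies with $u$ and $w$ exchanged. Among the points with $w>w^{-\omega}$, the one with $u=u^{-\omega}$ has strictly the smallest $1/o$. That point is $r_0$. So $o_{r_0}>o_{r_+}$, contradicting (10).

Hence $f=\tilde f$ and $g=\tilde g$.

**Step 5: the gap.** Write $\operatorname{sinc}y=(\sin y)/y$. Wherever $\delta\ne\tilde\delta$ we have $u\ne0$, and (5) becomes

$$z^{(m_0+\tilde m_0)/2}\operatorname{sinc}(ut/2)\,f=z^{(m_1+\tilde m_1)/2}\operatorname{sinc}(wt/2)\,g.$$

Both sides are characteristic functions. Equating their means gives $\tilde\delta=-\delta$, which completes part 1. Then $u=-2e\delta$ and $w=-2(1-e)\delta$, so the display says precisely that $x\in\mathcal T$.

Conversely, reversing the gap on a subset of $\mathcal T$, with $m$ fixed, preserves (5). If $\mathcal T$ has positive probability, choose a subset of positive probability on which $\delta$ has one sign. The reversal then changes $\mathbb E[q\delta]$. This proves part 2.

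Finally, suppose $F_0*U_a=F_1*U_b$ and $F_0*U_{a'}=F_1*U_{b'}$, with all four widths positive. Near $t=0$,

$$\operatorname{sinc}(at)\operatorname{sinc}(b't)=\operatorname{sinc}(a't)\operatorname{sinc}(bt).$$

Comparing second and fourth cumulants gives $\{a,b'\}=\{a',b\}$ as multisets. Either $(a,b)=(a',b')$, or $a=b$ and $a'=b'$. In both cases $a/(a+b)=a'/(a'+b')$, which proves part 3. ∎

### A.3 Proofs for Propositions 2 and 5

Let $h$ now be the standard logistic density. Each derivative of $h$ is bounded in absolute value by a multiple of $h$, and $h(y+a)\le\exp(|a|)h(y)$. Throughout, draw $Y_C$ independently of $(Z,Y_T)$ given $(x,S_T)$.

For small $c$, define a model by $m=0$, $\delta=cq^{-1/3}$, and residual densities

$$f_0=h+\tfrac{c^3}{6}h''',\qquad f_1=h-\tfrac{c^3}{6}h'''.$$

These have mean zero, equal variances, and third moments $-c^3$ and $c^3$. Hence $M_3=0$ at every $x$. The control-arm density is

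$$p_c(y\mid x)=(1-e)f_0(y+e\delta)+ef_1(y-(1-e)\delta),$$

and $p_{-c}(y\mid x)=p_c(-y\mid x)$.

In the Taylor expansion of $p_c$ in $c$, the linear term vanishes. The cubic term is $(1-2e)(c^3-q\delta^3)h'''/6$, which also vanishes. So $v_c=(p_c-p_{-c})/2$ satisfies $|v_c|\le C|c|^5h$, uniformly in $x$. Its moments of orders $0,\dots,4$ are zero, because $v_c$ is odd in $y$ and $p_c$ has zero first and third moments.

*Proposition 2.* For small $c\neq0$, both stratum densities of $Y_C$ exceed $h/2$. Subtract $v_c$ from each. They remain densities and keep their first four moments, so Assumption 4(4) holds. The mixture becomes $(p_c+p_{-c})/2$. The modified models for $c$ and $-c$ are thus equivalent, but they have $\mathbb E[q\delta]=\pm c\,\mathbb E[q^{2/3}]$.

*Proposition 5(a).* Use the unmodified models for $\pm c$. Their chi-squared divergence per observation is $O(c^{10})$, and their principal effects differ by a nonzero constant times $c$. Take $c=c_0n^{-1/10}$, with $c_0$ small enough that the two sample distributions are within total variation $1/2$. Le Cam's two-point argument gives the claim.

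*Proposition 5(b).* Start with stratum densities $h(y)$ and $h(y-d)$. Perturb them to

$$h(y)+ch'(y-d)\qquad\text{and}\qquad h\{y-d-c(1-e)/e\}.$$

Both models have stable residuals. The first-order changes cancel in the mixture, so the divergence is $O(c^4)$. The stratum means of $Y_C$ change by $-c$ and $c\,\mathbb E[1-e]/\mathbb E[e]$. Take $c=c_0n^{-1/4}$ and argue as before. ∎

### A.4 Proof for Proposition 4

It suffices to treat one half-sample. Write $\mathbb P_n$ for its average, and put $s_n=r_n+|\hat\theta-\theta|$.

**Consistency.** The function $L(\nu,\vartheta)=\min_{|d|\le\bar d}|\Gamma(\nu,\vartheta,d)|^2$ is continuous. By the argument in A.1, which allows any $\tilde\theta\in\mathbb R^8$, $\mathbb E L(\nu(x),\vartheta)$ vanishes only at $\vartheta=\theta$. Compactness and the uniform law of large numbers give $\hat\theta\to_p\theta$.

Comparing $\hat d_i$ with the feasible choice $\delta(x_i)$ gives $\max_i|\Gamma(\nu(x_i),\theta,\hat d_i)|\le Cs_n$ with probability tending to one. By Lemma 1, for each $\eta>0$ and almost every $x$,

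$$\inf\{|\Gamma(\nu(x),\theta,d)|:\ |d|\le\bar d,\ |d-\delta(x)|\ge\eta\}>0.$$

So the fraction of indices with $|\hat d_i-\delta(x_i)|\ge\eta$ tends to zero in probability. Boundedness and (1) prove (a).

Under the conditions of (b), $\sigma$ is correct with probability tending to one. The functions $D$, $G$, and $K$ then have bounded first and second derivatives within a fixed distance of the true values. Also $G=0$ and $\mathbb EK=\kappa$ at the truth.

**Nonsingularity of $W$.** Suppose $G_\theta\dot\theta=0$ almost surely for some $\dot\theta\ne0$. Put $d=\delta(x)$ and $\dot d=D_\theta\dot\theta$. Let $\phi_s(t)=1+\sum_{j=2}^5\theta_{sj}t^j/j!$. Modulo $t^6$,

$$1+\sum_{j=2}^5M_j\frac{t^j}{j!}\equiv(1-e)\exp(-ted)\,\phi_0+e\exp\{t(1-e)d\}\,\phi_1.$$

Its derivative in the direction $(\dot d,\dot\theta)$ is zero. Dividing that derivative by $et\exp(-ted)\phi_0$ yields

$$\frac{1-e}{e}P+(1-e)\dot d\,(E-1)+EQ\equiv0\pmod{t^5}, \tag{11}$$

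where now $P=\dot\phi_0/(t\phi_0)$, $Q=\dot\phi_1/(t\phi_1)$, and $E=\exp(td)\phi_1/\phi_0$.

Identify each series in (11) with its vector of coefficients of $t,\dots,t^4$. The vectors $P$ and $Q$ do not depend on $x$, and are not both zero. Entry $j$ of $E-1$ is a polynomial in $d$ with leading term $d^j/j!$.

If $Q\neq0$, let $Q_l$ be its first nonzero entry. Entry $j$ of $EQ$ is zero for $j<l$, and otherwise has leading term $Q_ld^{j-l}/(j-l)!$. For $j<k$, let $N_{jk}(d)$ be the minor of $(E-1,EQ)$ on rows $j,k$. It is zero if $k<l$. Otherwise it has degree exactly $j+k-l$, with leading coefficient

$$\frac{Q_l\,l!}{j!\,k!}\left\{\binom kl-\binom jl\right\}\ne0.$$

If $P\ne0$, let $P_i$ be its first nonzero entry. There are five cases.

1. If $Q=0$, (11) makes $P$ and $E-1$ dependent. Their minor on row $i$ and any other row is a nonzero polynomial in $d$, because the entries of $E-1$ have distinct degrees.
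2. If $P=0$, (11) gives $N_{34}(d)=0$.
3. If both are nonzero and $i<4$, choose $j\in\{1,2,3\}\setminus\{i\}$. The determinant of $(P,E-1,EQ)$ on rows $i,j,4$ vanishes. Its term $\pm P_iN_{j4}$ has strictly greater degree than the other two terms, since $P_j=0$ if $j<i$. So the determinant is a nonzero polynomial in $d$.
4. If both are nonzero, $i=4$, and $l\le3$, (11) gives $N_{23}(d)=0$.
5. If both are nonzero and $i=l=4$, row 1 gives $d\dot d=0$, so $\dot d=0$. Row 4 then gives $(1-e)P_4+eQ_4=0$.

The first four cases confine $\delta(x)$ to the roots of a nonzero polynomial. The last makes $e(x)$ constant. Each contradicts the assumptions, so $W$ is nonsingular.

**Rate of $\hat\theta$.** Comparing the minimum in Step 2 with its value at the true parameters gives

$$\mathbb P_n|\Gamma(\nu(x_i),\hat\theta,\hat d_i)|^2=O_p(r_n^2).$$

The first coordinate of this $\Gamma$ is $q\{D(\nu,\hat\theta)^2-\hat d_i^2\}$. Whenever $\sigma\hat d_i\ge0$, it follows that $|\hat d_i-D(\nu,\hat\theta)|\le C|\Gamma|$, and hence that $|G(\nu,\hat\theta)|\le C|\Gamma|$. Such indices form a fraction tending to one. The average of $|G(\nu,\hat\theta)|^2$ over them is therefore $(\hat\theta-\theta)'\{W+o_p(1)\}(\hat\theta-\theta)$. Thus $s_n=O_p(r_n)=o_p(n^{-1/4})$.

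**Expansion.** Let $\tilde R=\hat R-(\nu-\hat\nu)$. Taylor's theorem gives, uniformly in $i$,

$$\begin{aligned}
\hat G+\hat G_\nu\hat R&=\hat G_\theta(\hat\theta-\theta)+\hat G_\nu\tilde R+O(s_n^2),\\
\hat K+\hat K_\nu\hat R&=K+\hat K_\theta(\hat\theta-\theta)+\hat K_\nu\tilde R+O(s_n^2).
\end{aligned}$$

Condition on the training half and on the covariates in the present half. This fixes $\hat\nu$, $\hat\theta$, and $\sigma$. The pairs $(R_i,\tilde R_i)$ are then independent and centered, with $|\tilde R_i-R_i|\le Cr_n$. The estimated Jacobians are within $Cs_n$ of the true ones, and $\mathbb E|R|^2<\infty$. Chebyshev's inequality therefore gives

$$\hat b=\hat\theta-\theta+W^{-1}\mathbb P_n[G_\theta'G_\nu R]+o_p(n^{-1/2})$$

and $\mathbb P_n[\hat K_\nu\tilde R]=\mathbb P_n[K_\nu R]+o_p(n^{-1/2})$.

The terms in $\hat\theta-\theta$ cancel in the corrected estimate, leaving $\kappa+\mathbb P_n\varphi+o_p(n^{-1/2})$. Averaging the two halves, and applying the central limit theorem and the delta method to (2), completes the proof. ∎
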